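# Approximation Bounds Independent of the Number of Groups for Semidefinite Relaxation of Max-Min-Fair Multicast Beamforming

Claude

*Autonomous unpublished manuscript*

***Abstract*—A multiantenna base station sends one data stream to each of several groups of users and maximizes the smallest signal-to-interference-plus-noise ratio (SINR) under a total power budget. Chang, Luo and Chi proved that semidefinite relaxation (SDR) approximates this problem within a factor $30M$, where $M$ is the total number of users. They conjectured that the right order is the size $m$ of the largest group. This paper proves the conjectured bound for the relaxation gap and attains it with a new rounding procedure. For arbitrary complex channel correlation matrices and any number of groups, the gap is at most $27m/16$, and a solution within a factor $1.7m$ can be computed in expected polynomial time. The bound on the gap improves to $m$ for rank-one correlation matrices, and to $(1+o(1))m$ for all ranks as $m\to\infty$. Examples show that the order $m$ is optimal. For real-valued problems, the gap is at most $9m^2/4$.**

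***Index Terms*—Approximation bound, multicast, plank theorem, semidefinite relaxation (SDR), transmit beamforming.**

## I. Introduction

Multicast beamforming lets a base station serve several groups of receivers in one frequency band. Each beam must reach all members of its own group while limiting the interference it causes to the others. The max-min-fair design is NP-hard [1], [2]. A standard approach is to solve a semidefinite relaxation (SDR) and round its solution to beamforming vectors.

The relaxation is exact when every group has one user [3]. For a single group of $M$ users, Luo *et al.* [4] proved the approximation ratio $8M$. For several groups with $M$ users in total, Chang, Luo and Chi [5] proved the ratio $30M$ for complex data and $80M^2$ for real data. Later work treated additional power constraints, relay networks and rank-two transmission [6]–[8]. With $J$ power constraints, for instance, the bound for ordinary beamforming is of order $M\log J$ [7]. To our knowledge, all existing guarantees for general multigroup beamforming grow with $M$, even when each group has only two users. It was conjectured in [5, Sec. V] that the ratio is in fact $\mathcal O(m)$, where $m$ is the size of the largest group.

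In this paper we show that, under a total power constraint, the complex relaxation gap is at most $27m/16$ for any number of groups. A new rounding procedure achieves the ratio $1.7m$, so it loses at most $10\log_{10}m+2.31$ dB. For 50 groups of four users, the guaranteed factor falls from 6000 to 6.8. We then reduce the leading constant to $1+o(1)$ for large $m$. Both bounds hold for a block formulation that also contains the general fractional problem of [5]. For that formulation, the leading constant cannot be below $0.826$, and the worst-case gap for real data is asymptotic to $4m^2/\pi^2$.

The proofs first assign an ellipsoid to each group, which fixes an upper bound on the interference at every user. The complex plank theorem of Ball [9], or its polynomial extension [10], [11], then selects a beam inside each ellipsoid. The main work lies in choosing the ellipsoids with a loss that does not accumulate over the groups.

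## II. Multigroup Multicast Beamforming and Its Semidefinite Relaxation

Let the users $1,\ldots,M$ be partitioned into nonempty groups $\mathcal G_1,\ldots,\mathcal G_G$. Write $m_k=|\mathcal G_k|$ and $m=\max_k m_k$, and let $k(j)$ be the group of user $j$. Group $k$ is served by a beam $\boldsymbol w_k\in\mathbb C^N$. If user $j$ has channel correlation matrix $\mathbf R_j\succeq\mathbf 0$ and noise variance $\sigma_j^2>0$, its signal-to-interference-plus-noise ratio (SINR) is

$$
\frac{\boldsymbol w_{k(j)}^H\mathbf R_j\boldsymbol w_{k(j)}}{\sum_{l\ne k(j)}\boldsymbol w_l^H\mathbf R_j\boldsymbol w_l+\sigma_j^2}. \tag{1}
$$

We work with a more general *block formulation*. The vectors $\boldsymbol w_k$ may have different lengths, and the data are arbitrary matrices $\mathbf A_j\succeq\mathbf 0$, $\mathbf A_j\neq\mathbf 0$, and $\mathbf B_{jl}\succeq\mathbf 0$ of matching sizes. For positive semidefinite matrices $\mathbf W=(\mathbf W_1,\ldots,\mathbf W_G)$, put

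$$
\mathrm{SINR}_j(\mathbf W)=\frac{\operatorname{tr}(\mathbf A_j\mathbf W_{k(j)})}{\sum_{l=1}^G\operatorname{tr}(\mathbf B_{jl}\mathbf W_l)+1}.
$$

Let $\mathrm{SINR}_j(\boldsymbol w)$ denote its value at $\mathbf W_k=\boldsymbol w_k\boldsymbol w_k^H$. For a power budget $P>0$, the max-min-fair problem and its SDR are

$$
u^\star=\max\Big\{\min_j \mathrm{SINR}_j(\boldsymbol w):\ \sum_k\|\boldsymbol w_k\|^2\le P\Big\}, \tag{2}
$$

$$
v^\star=\max\Big\{\min_j \mathrm{SINR}_j(\mathbf W):\ \sum_k\operatorname{tr}\mathbf W_k\le P,\ \mathbf W_k\succeq\mathbf 0\Big\}. \tag{3}
$$

The multicast model (1) has $\mathbf A_j=\mathbf R_j/\sigma_j^2$, $\mathbf B_{jl}=\mathbf A_j$ for $l\ne k(j)$, and $\mathbf B_{j,k(j)}=\mathbf 0$. The problem treated in [5, Theorem 1] is the case $G=1$.

Problem (3) can be solved to any prescribed accuracy by bisection [1]. Call $\mathbf W$ *admissible* if it is feasible for (3) and all its SINRs are positive. Our procedures round any admissible $\mathbf W$, so an exact optimum is not needed. Running times are measured in real arithmetic, with eigendecomposition and Gaussian sampling as standard subroutines.

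## III. Approximation Ratio

Define

$$
\gamma(m)=\sup\ v^\star/u^\star,
$$

where the supremum is over all instances of the block formulation whose groups have at most $m$ users. The number of groups is unrestricted. If a rounding procedure attains the value $\hat u$, then $v^\star/\hat u$ bounds both $v^\star/u^\star$ and $u^\star/\hat u$, the two ratios considered in [5].

The following normalization is used throughout. Given an admissible $\mathbf W$, factor $\mathbf W_k=\mathbf V_k\mathbf V_k^H$ with $\mathbf V_k$ of full column rank, and set

$$
\mathbf S_j=\frac{\mathbf V_{k(j)}^H\mathbf A_j\mathbf V_{k(j)}}{\operatorname{tr}(\mathbf A_j\mathbf W_{k(j)})},\qquad
\mathbf C_{jk}=\frac{\mathbf V_k^H(\mathbf B_{jk}+\mathbf I/P)\mathbf V_k}{\sum_l\operatorname{tr}((\mathbf B_{jl}+\mathbf I/P)\mathbf W_l)},\qquad
c_{jk}=\operatorname{tr}\mathbf C_{jk}. \tag{4}
$$

Then $\operatorname{tr}\mathbf S_j=1$, $\mathbf C_{jk}\succ\mathbf 0$ and $\sum_kc_{jk}=1$.

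For vectors $\boldsymbol x_1,\ldots,\boldsymbol x_G$, not all zero, let $\boldsymbol w$ be $(\mathbf V_k\boldsymbol x_k)_k$ scaled to total power $P$. The noise term $1$ then equals $\sum_k\|\boldsymbol w_k\|^2/P$. Since also $\sum_k\operatorname{tr}\mathbf W_k\le P$, we obtain

$$
\mathrm{SINR}_j(\boldsymbol w)\ \ge\ \mathrm{SINR}_j(\mathbf W)\,
\frac{\boldsymbol x_{k(j)}^H\mathbf S_j\boldsymbol x_{k(j)}}{\sum_l\boldsymbol x_l^H\mathbf C_{jl}\boldsymbol x_l}. \tag{5}
$$

Three special cases show what a general argument has to do.

### A. Unicast Scenario: $m=1$

For model (1) with $m=1$, one has $v^\star=u^\star$ [3], [5]. Even here, Gaussian randomization followed by a common rescaling, as in [5, Table I], performs poorly. Take $G\ge2$ users with orthonormal channels and unit noise. The power shares of one sample are uniformly distributed on the simplex, so the sample is within a factor $c>1$ of the optimum with probability $(1-1/c)^{G-1}$. An efficient guarantee independent of $G$ therefore requires a different rounding procedure.

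### B. Single Block Scenario: $G=1$

Here $m=M$, and a sharper Gaussian tail estimate already gives $v^\star\le Mu^\star$. A related argument for rank-one forms appears in [12].

Let $Y$ be a convex combination of independent exponential variables of mean one. Its survival function $\Phi$ is log-concave and $\Phi(Y)$ is uniform, so Jensen's inequality gives $\ln\Phi(1)\ge \mathrm E\ln\Phi(Y)=-1$. Hence $\Phi(y)\ge e^{-y}$ on $[0,1]$, and $\Pr(Y<y)\le y$ for all $y\ge0$.

Let $0<\eta<1/M$ and $\boldsymbol\xi\sim\mathcal N_c(\mathbf 0,\mathbf I)$. Separating positive and negative eigenvalues writes $\boldsymbol\xi^H(\mathbf S_j-\eta\mathbf C_{j1})\boldsymbol\xi$ as $a_+Y-a_-Y'$. Here $Y,Y'$ are independent variables of the above type, $a_-\le\eta$, and $a_+-a_-=1-\eta$. The form is thus negative with probability at most $a_-/a_+\le\eta$. A union bound and (5) give $u^\star\ge\eta v^\star$, and we let $\eta\to1/M$.

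This argument sums failure probabilities over all users. It cannot replace $M$ by $m$ when there are many groups.

### C. Rank-One Scenario

Instantaneous channel knowledge makes every $\mathbf A_j$ rank one. This case follows directly from the plank theorem.

*Lemma 1:* Let $\boldsymbol h_1,\ldots,\boldsymbol h_n\in\mathbb C^r$ be unit vectors, and let $y_j>0$ satisfy $\sum_jy_j\le1$.

(a) (Ball [9]) Some unit vector $\boldsymbol u$ satisfies $|\boldsymbol h_j^H\boldsymbol u|^2\ge y_j$ for all $j$.

(b) For $0<\delta\le1$, a unit vector with $|\boldsymbol h_j^H\boldsymbol u|^2\ge y_j/(1+\delta)^2$ for all $j$ can be found deterministically in time polynomial in $n$, $r$ and $1/\delta$.

Part (b) is proved in Appendix I.

*Proposition 1:* If every $\mathbf A_j$ has rank one, then $v^\star\le mu^\star$. This remains true when any number of constraints $\sum_k\operatorname{tr}(\mathbf E_{ik}\mathbf W_k)\le b_i$, with $\mathbf E_{ik}\succeq\mathbf 0$ and $b_i>0$, are added to both (2) and (3).

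*Proof:* Take $\mathbf W$ optimal and write $\mathbf S_j=\boldsymbol h_j\boldsymbol h_j^H$. Apply Lemma 1(a) to group $k$ with $y_j=1/m_k$, and put $\boldsymbol w_k=\mathbf V_k\boldsymbol u_k$. Each user keeps at least the fraction $1/m_k$ of its signal power. Since $\boldsymbol w_k\boldsymbol w_k^H\preceq\mathbf W_k$, no interference or power term increases. ■

For higher ranks this proof fails. If $\mathbf S_j=\mathbf I_r/r$, every unit vector keeps only the fraction $1/r$ of the signal. The beam may then have to leave the ellipsoid defined by $\mathbf W_k$, which can raise the interference in arbitrarily many other groups.

## IV. SDR Approximation Ratio for General Correlation Matrices

We now allow arbitrary ranks. Let $\theta_j>0$ be weights with $\sum_{j\in\mathcal G_k}\theta_j=1$ for every $k$. For max-min fairness one takes $\theta_j=1/m_{k(j)}$. The rounding procedure is given in Table I.

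**TABLE I. Rounding procedure for problem (2)**

> **(S1)** Given an admissible $\mathbf W$ and $0<\delta\le1$, form (4). Put $\kappa=27(1+\delta)/16$, $f_j=\kappa$ and $g_{jl}=c_{jl}$. Throughout, $\mathbf T$ denotes the $G\times G$ matrix with entries $T_{kl}=\kappa^{-1}\sum_{j\in\mathcal G_k}\theta_jf_jg_{jl}$.
>
> **(S2)** For $k=1,\ldots,G$, draw $\boldsymbol\xi\sim\mathcal N_c(\mathbf 0,\mathbf I)$ and put $\mathbf X_k=\mathbf I+2\boldsymbol\xi\boldsymbol\xi^H$. Set
> $$f_j=1/\lambda_{\max}(\mathbf X_k^{1/2}\mathbf S_j\mathbf X_k^{1/2})\quad(j\in\mathcal G_k),\qquad g_{ik}=\operatorname{tr}(\mathbf C_{ik}\mathbf X_k)\quad(1\le i\le M).$$
> Repeat the draw for group $k$ until $\mathbf T$ has spectral radius at most one.
>
> **(S3)** Find $\boldsymbol p>\mathbf 0$ with $\mathbf T\boldsymbol p\le\boldsymbol p$. For $j\in\mathcal G_k$, let $\boldsymbol h_j$ be a top unit eigenvector of $\mathbf X_k^{1/2}\mathbf S_j\mathbf X_k^{1/2}$, and let
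> $$y_j=\frac{\theta_jf_j}{\kappa p_k}\sum_lg_{jl}p_l.$$
> Compute $\boldsymbol u_k$ from these data by Lemma 1(b).
>
> **(S4)** Output $(\sqrt{p_k}\,\mathbf V_k\mathbf X_k^{1/2}\boldsymbol u_k)_k$, scaled to total power $P$.

*Theorem 1:* For every admissible $\mathbf W$ and all weights as above, there is a feasible point $\boldsymbol w$ of (2) such that

$$
\mathrm{SINR}_j(\boldsymbol w)\ge\frac{16}{27}\,\theta_j\,\mathrm{SINR}_j(\mathbf W),\qquad j=1,\ldots,M. \tag{6}
$$

In particular,

$$
\gamma(m)\le\frac{27}{16}\,m.
$$

The procedure in Table I runs in expected time polynomial in the problem dimensions and $1/\delta$. Its output always satisfies (6) with the right-hand side divided by $(1+\delta)^3$.

With $\mathbf W$ optimal, $\theta_j=1/m_{k(j)}$ and $\delta=1/500$, the procedure gives $v^\star/\hat u\le1.7m$. By (6), the loss of each user is controlled by the size of its own group. For large groups, the constant of Proposition 1 is recovered asymptotically for all ranks.

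*Theorem 2:* For all integers $q\ge1$ and $d>2q$,

$$
\gamma(m)\le\frac{d+2q}{d-2q}\left(m+2d^2m^{1/2+1/q}\right). \tag{7}
$$

Consequently $\gamma(m)\le m+\mathcal O(m^{5/6}\log m)$ as $m\to\infty$. Moreover, for each fixed $\varepsilon>0$ and all $m\ge m_0(\varepsilon)$, any admissible $\mathbf W$ can be rounded with a loss in minimum SINR of at most $(1+\varepsilon)m$. The expected time is polynomial, with an exponent depending on $\varepsilon$.

The next example limits further improvement. It refines the two-dimensional constructions of [4], [5] by using an economical covering of the sphere.

*Example 1:* Unit vectors of $\mathbb C^2$, taken up to phase, form a two-dimensional sphere. For a unit vector $\boldsymbol h$, the set $\{|\boldsymbol h^H\boldsymbol u|^2\le s\}$ is a cap occupying the fraction $s$ of its area. The hexagonal covering of the plane has density $2\pi/\sqrt{27}$ [13]. Using it on small, nearly flat pieces of the sphere gives unit vectors $\boldsymbol h_1,\ldots,\boldsymbol h_m$ with

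$$
\min_j|\boldsymbol h_j^H\boldsymbol u|^2\le s_m=\frac{2\pi/\sqrt{27}+o(1)}{m}\qquad\text{for all unit }\boldsymbol u.
$$

Take $G=1$ and $\mathbf A_j=\boldsymbol h_j\boldsymbol h_j^H$, and evaluate (3) at $\mathbf W_1=(P/2)\mathbf I$.

- If $\mathbf B_{j1}=\mathbf I-\mathbf A_j$, then $v^\star\ge P/(P+2)$ and $u^\star\le s_m/(1-s_m)$. Letting $P\to\infty$ shows that $\gamma(m)\ge0.826m$ for large $m$.
- If $\mathbf B_{j1}=\mathbf 0$, the instance belongs to model (1). Here $v^\star\ge P/2$ and $u^\star\le Ps_m$, so the gap is at least $0.413m$ for large $m$.

The same lower bounds hold for every $G$: add single-user groups on separate antennas, with noise so small that they need negligible power. ■

Real-valued problems are treated in Appendix III.

### A. Proof of Theorem 1

Two lemmas are needed. The first turns bounds in expectation into one inequality per group, all valid simultaneously and with no loss. It is related to Perron–Frobenius power control [14] and to spectral radius optimization over product families [15]. In a product family each choice affects one row of a matrix, whereas here it affects a row and a column together.

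*Lemma 2:* Let $\kappa>0$. For each group $k$, let

$$
\omega_k=\big((f_j)_{j\in\mathcal G_k},\ (g_{ik})_{i=1}^M\big)
$$

be a random family of positive numbers such that

$$
\mathrm E\{f_jg_{ik}\}\le\kappa c_{ik}\qquad(j\in\mathcal G_k,\ 1\le i\le M). \tag{8}
$$

Then there are outcomes $\omega_1,\ldots,\omega_G$ and numbers $p_k>0$ with

$$
\sum_{j\in\mathcal G_k}\theta_jf_j\sum_{l=1}^Gg_{jl}p_l\le\kappa p_k,\qquad k=1,\ldots,G. \tag{9}
$$

If (8) holds with $\kappa/(1+\delta)$ in place of $\kappa$, they can be found with at most $1+1/\delta$ expected draws per group, solving one linear system per draw.

*Proof:* Define the positive matrix $\mathbf T$ by the formula in (S1), so that (9) reads $\mathbf T\boldsymbol p\le\boldsymbol p$. Begin with the placeholder values $f_j=\kappa$ and $g_{ik}=c_{ik}$. Every row of $\mathbf T$ then sums to one, so $\boldsymbol p=\mathbf 1$ works. We replace the placeholders one group at a time, preserving the existence of a positive solution $\boldsymbol p$.

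Suppose that group $k$ is next. Listing its index first, write

$$
\mathbf T=\begin{pmatrix}T_{kk}&\boldsymbol a^T\\ \boldsymbol b&\mathbf T'\end{pmatrix},\qquad
\boldsymbol p=\begin{pmatrix}p_k\\ \boldsymbol p'\end{pmatrix}.
$$

Since $\mathbf T'\boldsymbol p'\le\boldsymbol p'-p_k\boldsymbol b<\boldsymbol p'$, the spectral radius of $\mathbf T'$ is below one. Thus $(\mathbf I-\mathbf T')^{-1}=\sum_{s\ge0}(\mathbf T')^s$ is entrywise nonnegative. Put

$$
\varphi=T_{kk}+\boldsymbol a^T(\mathbf I-\mathbf T')^{-1}\boldsymbol b,
$$

with $\varphi=T_{11}$ if $G=1$.

A positive solution of $\mathbf T\boldsymbol p\le\boldsymbol p$ exists if and only if $\varphi\le1$. Indeed, any solution has $\boldsymbol p'\ge p_k(\mathbf I-\mathbf T')^{-1}\boldsymbol b$, and the first row then gives $\varphi p_k\le p_k$. Conversely, if $\varphi\le1$, take $p_k=1$ and $\boldsymbol p'=(\mathbf I-\mathbf T')^{-1}\boldsymbol b$.

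Now vary $\omega_k$ with everything else fixed. The matrix $\mathbf T'$ does not change. The vector $\boldsymbol a$ is linear in $(f_j)_{j\in\mathcal G_k}$, the vector $\boldsymbol b$ is linear in $(g_{ik})_i$, and $T_{kk}$ is bilinear in these two families. Hence

$$
\varphi=\sum_{j\in\mathcal G_k}\sum_{i=1}^M\alpha_{ji}f_jg_{ik},
$$

where the coefficients $\alpha_{ji}\ge0$ do not depend on $\omega_k$. At the placeholders, $f_jg_{ik}=\kappa c_{ik}$ and $\varphi\le1$. By (8), a random $\omega_k$ therefore has $\mathrm E\varphi\le1$, and some outcome has $\varphi\le1$. This completes the induction.

Under the stronger hypothesis, $\mathrm E\varphi\le1/(1+\delta)$. By Markov's inequality, each draw then succeeds with probability at least $\delta/(1+\delta)$. ■

The second lemma shows that stretching an ellipsoid in one random direction handles all ranks at once. We state it for both fields, with $\beta=1$ in the complex case and $\beta=2$ in the real case.

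*Lemma 3:* Let $\mathbf S,\mathbf C\succeq\mathbf 0$ with $\operatorname{tr}\mathbf S=1$. Let $\boldsymbol\xi$ be a standard Gaussian vector, let $t>0$, and put $\mathbf X=\mathbf I+t\boldsymbol\xi\boldsymbol\xi^H$. Then

$$
\mathrm E\left\{\frac{\operatorname{tr}(\mathbf C\mathbf X)}{\lambda_{\max}(\mathbf X^{1/2}\mathbf S\mathbf X^{1/2})}\right\}
\le\frac{(1+t)(\beta+1/t)^2}{4\beta}\operatorname{tr}\mathbf C.
$$

The proof is in Appendix II. The constant is $27/16$ for $(\beta,t)=(1,2)$ and $9/4$ for $(\beta,t)=(2,1)$.

*Proof of Theorem 1:* Define the random quantities $\mathbf X_k$, $f_j$ and $g_{ik}$ by one draw in (S2). By Lemma 3, they satisfy (8) with $\kappa=27/16$. Fix the outcomes and the vector $\boldsymbol p$ supplied by Lemma 2, and put $I_j=\sum_lg_{jl}p_l$.

By (9), the numbers $y_j=\theta_jf_jI_j/(\kappa p_k)$, $j\in\mathcal G_k$, sum to at most one. With $\boldsymbol h_j$ as in (S3), Lemma 1(a) gives a unit vector $\boldsymbol u_k$ satisfying $|\boldsymbol h_j^H\boldsymbol u_k|^2\ge y_j$ for all $j\in\mathcal G_k$.

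Set $\boldsymbol x_k=\sqrt{p_k}\,\mathbf X_k^{1/2}\boldsymbol u_k$. Since $\boldsymbol x_l\boldsymbol x_l^H\preceq p_l\mathbf X_l$ for every $l$,

$$
\sum_l\boldsymbol x_l^H\mathbf C_{jl}\boldsymbol x_l\le I_j.
$$

For $j\in\mathcal G_k$, keeping only the top eigenvalue gives

$$
\boldsymbol x_k^H\mathbf S_j\boldsymbol x_k\ge\frac{p_k}{f_j}|\boldsymbol h_j^H\boldsymbol u_k|^2\ge\frac{\theta_jI_j}{\kappa}.
$$

Substitution in (5) proves (6).

Table I performs the same construction with $\kappa=27(1+\delta)/16$. Its spectral radius test is equivalent to $\varphi\le1$, so (S2) takes at most $G(1+1/\delta)$ draws in expectation. Using Lemma 1(b) costs the further factor $(1+\delta)^2$. ■

### B. Proof of Theorem 2

We first reduce every block to rank at most $d$, and then round in dimension $d$. The sampling in the first step is that of So, Ye and Zhang [16]. Lemma 2 takes the place of a union bound and removes the dependence on $M$.

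*Lemma 4:* Let $q\ge1$ and $\nu>2q$ be integers, and put $d=\beta\nu$ and $\mu=(\nu+2q)/(\nu-2q)$. Over either field, there are matrices $\mathbf Z_k$ with $d$ columns such that the numbers

$$
a_j=\operatorname{tr}(\mathbf Z_{k(j)}^H\mathbf S_j\mathbf Z_{k(j)}),\qquad
\tau_j=\frac1{a_j}\sum_l\operatorname{tr}(\mathbf Z_l^H\mathbf C_{jl}\mathbf Z_l)
$$

are positive and satisfy $\sum_{j\in\mathcal G_k}\tau_j^q\le m_k\mu^q$ for every $k$.

*Proof:* Let $\mathbf X_k=d^{-1}\sum_{s=1}^d\boldsymbol\xi_s\boldsymbol\xi_s^H$, with independent standard Gaussian vectors $\boldsymbol\xi_s$. Let $\Gamma$ be a gamma variable of shape $\nu$ and scale one, so that

$$
\mathrm E\,\Gamma^{2q}=\prod_{s=0}^{2q-1}(\nu+s),\qquad
\mathrm E\,\Gamma^{-2q}=\prod_{s=1}^{2q}(\nu-s)^{-1}.
$$

If $\mathbf H\succeq\mathbf 0$ has trace one, then $\operatorname{tr}(\mathbf H\mathbf X_k)$ is a convex combination of copies of $\Gamma/\nu$. Convexity of $y\mapsto y^{\pm2q}$ gives

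$$
\mathrm E\big\{(\operatorname{tr}(\mathbf H\mathbf X_k))^{\pm2q}\big\}\le(1\pm2q/\nu)^{\pm2q}.
$$

By the Cauchy–Schwarz inequality, the variables

$$
f_j=(\operatorname{tr}(\mathbf S_j\mathbf X_k))^{-q},\qquad
g_{ik}=c_{ik}\big(\operatorname{tr}(\mathbf C_{ik}\mathbf X_k)/c_{ik}\big)^q
$$

satisfy (8) with $\kappa=\mu^q$. Apply Lemma 2 with $\theta_j=1/m_{k(j)}$, and choose $\mathbf Z_k$ with $\mathbf Z_k\mathbf Z_k^H=p_k^{1/q}\mathbf X_k$.

For $j\in\mathcal G_k$ we have $a_j^q=p_k/f_j$. Jensen's inequality with the weights $c_{jl}$ gives $(a_j\tau_j)^q\le\sum_lg_{jl}p_l$. Therefore $\tau_j^q\le (f_j/p_k)\sum_lg_{jl}p_l$, and (9) finishes the proof. ■

For the second step we use a theorem of Glazyrin, Karasev and Polyanskii [11, Theorem 1.10 and Remark 1.11]. Let $Q_i$ be nonzero homogeneous complex polynomials of positive degree, and let $y_i>0$ satisfy $\sum_iy_i\deg Q_i\le1$. Then some unit vector has squared Euclidean distance at least $y_i$ from the zero set of $Q_i$, for every $i$.

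*Lemma 5:* Let $d\ge3$, $n\le m$ and $D=\lceil d\sqrt m\rceil$. Let $\mathbf H_1,\ldots,\mathbf H_n\succeq\mathbf 0$ be complex $d\times d$ matrices of trace one, and let $\tau_j>0$. Then some unit vector $\boldsymbol u$ satisfies

$$
\boldsymbol u^H\mathbf H_j\boldsymbol u\ge\frac{\tau_j}{\Lambda}\quad\text{for all }j,\qquad
\Lambda=\sum_i\tau_i+dD\max_i\tau_i.
$$

*Proof:* Let $\alpha_j\ge\alpha_j'$ be the two largest eigenvalues of $\mathbf H_j$, with orthonormal eigenvectors $\boldsymbol h_j,\boldsymbol h_j'$. Let $L_j$ be the orthogonal complement of their span. Then $\alpha_j+(d-1)\alpha_j'\ge1$, and

$$
\boldsymbol u^H\mathbf H_j\boldsymbol u\ge(\alpha_j-\alpha_j')|\boldsymbol h_j^H\boldsymbol u|^2+\alpha_j'\operatorname{dist}(\boldsymbol u,L_j)^2. \tag{10}
$$

We apply the usual parameter count of the polynomial method. Homogeneous polynomials of degree $D$ form a space of dimension $\binom{D+d-1}{d-1}$. Vanishing on one $L_j$ imposes $\binom{D+d-3}{d-3}$ linear conditions. The ratio of these numbers is

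$$
\frac{(D+d-1)(D+d-2)}{(d-1)(d-2)}>\frac{D^2}{d^2}\ge m.
$$

Hence a nonzero homogeneous polynomial $Q$ of degree $D$ vanishes on all the $L_j$.

Apply the quoted theorem to the linear forms $\boldsymbol h_j^H\boldsymbol u$ with weights $\tau_j/\Lambda$, and to $Q$ with weight $d\max_i\tau_i/\Lambda$. It gives a unit vector with

$$
|\boldsymbol h_j^H\boldsymbol u|^2\ge\tau_j/\Lambda,\qquad \operatorname{dist}(\boldsymbol u,L_j)^2\ge d\tau_j/\Lambda.
$$

The claim now follows from (10). ■

*Proof of Theorem 2:* Apply Lemma 4 with $\nu=d$. In each group, the power mean inequality gives $\sum_j\tau_j\le m\mu$, and we also have $\max_j\tau_j\le m^{1/q}\mu$.

Apply Lemma 5 to $\mathbf H_j=\mathbf Z_k^H\mathbf S_j\mathbf Z_k/a_j$, $j\in\mathcal G_k$, obtaining $\boldsymbol u_k$ and $\Lambda_k$. Since $D\le2d\sqrt m$, the number $\Lambda_k$ is at most the right-hand side of (7). The vectors $\boldsymbol x_k=\mathbf Z_k\boldsymbol u_k$ satisfy

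$$
\boldsymbol x_k^H\mathbf S_j\boldsymbol x_k\ge a_j\tau_j/\Lambda_k,\qquad
\sum_l\boldsymbol x_l^H\mathbf C_{jl}\boldsymbol x_l\le a_j\tau_j\qquad(j\in\mathcal G_k).
$$

Together with (5), this proves (7). The choice $q=\lceil\ln m\rceil$ and $d=2q+\lceil m^{1/6}\rceil$ gives the asymptotic estimate.

For the algorithm, take $q=4$. The constructive part of Lemma 2 produces the $\mathbf Z_k$ with $\mu$ replaced by $\mu'=(1+\delta)^{1/4}\mu$. Choose $d$ and $\delta$, depending only on $\varepsilon$, so that $\mu'+\delta<1+\varepsilon$. Use $\tau_j+\delta$ in place of $\tau_j$ in Lemma 5. For large $m$,

$$
\Lambda_k\le(\mu'+\delta)(m+2d^2m^{3/4})\le(1+\varepsilon)m.
$$

Each form $\boldsymbol u^H\mathbf H_j\boldsymbol u$ is 2-Lipschitz on the unit sphere. A net of mesh $\delta/(2(1+\varepsilon)m)$ therefore contains a point with $\boldsymbol u^H\mathbf H_j\boldsymbol u\ge\tau_j/((1+\varepsilon)m)$ for all $j\in\mathcal G_k$. A normalized grid provides such a net with $\mathcal O_\varepsilon(m^{2d})$ points, and it can be searched exhaustively. ■

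## V. Discussion

Under a total power constraint, the order of the worst-case SDR gap is determined by the largest group alone. Additional groups may reduce the achievable SINR, but they do not weaken these approximation guarantees. The bounds are worst-case statements, and we have not compared Table I numerically with existing heuristics.

Some questions remain open. Theorem 2 and Example 1 place $\gamma(m)/m$ asymptotically between $0.826$ and $1$. For model (1), the corresponding interval is from $0.413$ to $1$. We do not know whether $\gamma(m)\le m$ for every $m$, although the gap is at most $m$ for a single block and for rank-one data. Finally, our results allow several power constraints only in the rank-one case.

## Appendix I. Proof of Lemma 1(b)

We make the maximum-modulus argument of Ortega-Moreno [10] quantitative. Put $K_j=\lceil ny_j/\delta\rceil$ and $K=\sum_jK_j$. Then $K\le n(1+\delta)/\delta$ and $K_j/K\ge y_j/(1+\delta)$. Define

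$$
F(\boldsymbol u)=\prod_j(\boldsymbol h_j^H\boldsymbol u)^{K_j},
$$

so that $|F|\le1$ on the unit sphere.

To obtain a starting point, form $\sum_j\pm3^{-j}\boldsymbol h_j$. Choose the signs successively so that the $j$th partial sum has an inner product of modulus at least $3^{-j}$ with $\boldsymbol h_j$. The later terms change this inner product by at most $3^{-j}/2$, and the full sum has norm at most $1/2$. Normalizing gives a unit vector with $|F|\ge3^{-nK}$.

Stop if the current unit vector satisfies $|\boldsymbol h_j^H\boldsymbol u|^2\ge K_j/((1+\delta)K)$ for all $j$, since it then has the required property. Otherwise take a violating index $j$, and put

$$
s=|\boldsymbol h_j^H\boldsymbol u|^2,\qquad
\boldsymbol u(\zeta)=\boldsymbol u+(\zeta-1)(\boldsymbol h_j^H\boldsymbol u)\boldsymbol h_j.
$$

On the circle $|\zeta|^2=1+\delta$ we have $\|\boldsymbol u(\zeta)\|^2=1+\delta s$. The function $F(\boldsymbol u(\zeta))/\zeta^{K_j}$ is a polynomial in $\zeta$ that equals $F(\boldsymbol u)$ at $\zeta=1$. By the maximum modulus principle,

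$$
\max_{|\zeta|^2=1+\delta}|F(\boldsymbol u(\zeta))|^2\ge(1+\delta)^{K_j}|F(\boldsymbol u)|^2.
$$

Bernstein's inequality bounds the angular derivative of $F(\boldsymbol u(\zeta))$ by $K$ times its maximum modulus on the circle. Thus the best of $\lceil64\pi K/\delta^2\rceil$ equally spaced points attains at least $1-\delta^2/64$ times that maximum. Move to this point and normalize. Then $\ln|F|^2$ increases by at least

$$
K_j\ln(1+\delta)-K\delta s+2\ln\Big(1-\frac{\delta^2}{64}\Big)
\ge K_j\Big(\ln(1+\delta)-\frac{\delta}{1+\delta}\Big)-\frac{\delta^2}{16}
\ge\frac{\delta^2}{16}.
$$

The last step uses $\ln(1+\delta)-\delta/(1+\delta)=\int_0^\delta x(1+x)^{-2}dx\ge\delta^2/8$. The procedure therefore stops after at most $32nK(\ln3)/\delta^2$ steps, each of polynomial cost. ■

## Appendix II. Proof of Lemma 3

By invariance of the Gaussian distribution, assume that $\mathbf S=\operatorname{diag}(\alpha_1,\ldots,\alpha_r)$ with $\sum_s\alpha_s=1$. Put $\chi_s=|\xi_s|^2$. These variables are independent and gamma distributed, with shape $1/\beta$ and mean one.

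The number $\lambda=\lambda_{\max}(\mathbf X^{1/2}\mathbf S\mathbf X^{1/2})$ is also the largest eigenvalue of $\mathbf S+t\mathbf S^{1/2}\boldsymbol\xi\boldsymbol\xi^H\mathbf S^{1/2}$. When all $\chi_s>0$, it is the unique solution $\lambda>\max_s\alpha_s$ of

$$
\sum_s\rho_s=1,\qquad \rho_s=\frac{t\alpha_s\chi_s}{\lambda-\alpha_s}. \tag{A1}
$$

In particular, $\lambda$ depends only on the $\chi_s$, and it is smooth and nondecreasing in each of them.

The off-diagonal entries of $\mathbf C$ contribute nothing to the expectation, by symmetry under $\xi_s\mapsto-\xi_s$. Given the other coordinates, $1+t\chi_s$ is increasing in $\chi_s$ and $1/\lambda$ is nonincreasing, so their conditional covariance is nonpositive. Hence

$$
\mathrm E\frac{\operatorname{tr}(\mathbf C\mathbf X)}{\lambda}
=\sum_sC_{ss}\,\mathrm E\frac{1+t\chi_s}{\lambda}
\le(1+t)(\operatorname{tr}\mathbf C)\,\mathrm E\frac1\lambda. \tag{A2}
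$$

To bound the last expectation, let $z=t\sum_s\alpha_s\chi_s/\lambda$. From (A1),

$$
\sum_s\rho_s(\lambda-\alpha_s)=z\lambda,\qquad \sum_s\rho_s\alpha_s=(1-z)\lambda,
$$

so $0\le z\le1$. Write $\partial_s=\partial/\partial\chi_s$. Differentiating (A1) and comparing the harmonic and arithmetic means gives

$$
\chi_s\partial_s\lambda=\frac{\rho_s}{\sum_l\rho_l/(\lambda-\alpha_l)}\le\rho_sz\lambda.
$$

Therefore

$$
\sum_s\alpha_s\chi_s\partial_s\lambda\le z(1-z)\lambda^2. \tag{A3}
$$

Integration by parts against the gamma density gives $\mathrm E\{(\chi_s-1)\Psi\}=\beta\,\mathrm E\{\chi_s\partial_s\Psi\}$. This applies to $\Psi=1/\lambda$, because both $\Psi$ and $\chi_s\partial_s\Psi$ are bounded in modulus by $1/\max_l\alpha_l$. Thus

$$
\mathrm E\frac1\lambda=\mathrm E\frac{\chi_s}{\lambda}+\beta\,\mathrm E\frac{\chi_s\partial_s\lambda}{\lambda^2}.
$$

Multiply by $\alpha_s$, sum over $s$, and use (A3):

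$$
\mathrm E\frac1\lambda\le\mathrm E\Big\{\frac zt+\beta z(1-z)\Big\}\le\frac{(\beta+1/t)^2}{4\beta}.
$$

Substitution in (A2) completes the proof. ■

## Appendix III. Approximation Bound for the Real-Valued Problem

Let $\gamma_{\mathbb R}(m)$ be the worst-case gap of the block formulation when all data and variables are real. The following result concerns this gap only.

*Theorem 3:* For every $m\ge1$,

$$
\cot^2\frac{\pi}{2m}\le\gamma_{\mathbb R}(m)\le\frac{9}{4\sin^2(\pi/(2m))}\le\frac94m^2.
$$

As $m\to\infty$, $\gamma_{\mathbb R}(m)=(4/\pi^2+o(1))m^2$.

*Proof:* The lower bound is trivial for $m=1$. For $m\ge2$, use the first construction in Example 1 with $\boldsymbol h_j=(\cos(j\pi/m),\sin(j\pi/m))^T$. Every real unit vector has $(\boldsymbol h_j^T\boldsymbol u)^2\le\sin^2(\pi/(2m))$ for some $j$. Hence $u^\star\le\tan^2(\pi/(2m))$, while $v^\star\ge P/(P+2)\to1$ as $P\to\infty$.

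For the upper bound we use the zone theorem of Jiang and Polyanskii [17] in the following form. Given real unit vectors $\boldsymbol h_1,\ldots,\boldsymbol h_n$ and angles $\psi_j\ge0$ with $\sum_j\psi_j\le\pi/2$, some unit vector satisfies $|\boldsymbol h_j^T\boldsymbol u|\ge\sin\psi_j$ for all $j$.

On the simplex $\sum_j\psi_j=\pi/2$, the identity

$$
\sin^2a+\sin^2b=1-\cos(a+b)\cos(a-b)
$$

shows that averaging two angles does not increase $\sum_j\sin^2\psi_j$. The minimum of this sum is therefore $n\sin^2(\pi/(2n))$, which is at most one. Consequently, if $\sum_jy_j\le1$, the angles in $[0,\pi/2]$ defined by $\sin^2\psi_j=n\sin^2(\pi/(2n))\,y_j$ sum to at most $\pi/2$.

Thus Lemma 1(a) holds over the reals with the extra factor $n\sin^2(\pi/(2n))$. Repeat the proof of Theorem 1 with $\mathbf X_k=\mathbf I+\boldsymbol\xi\boldsymbol\xi^T$, $\kappa=9/4$ and $\theta_j=1/m_{k(j)}$. Every user in group $k$ keeps at least the fraction $(4/9)\sin^2(\pi/(2m_k))$ of its SINR. Since $\sin(\pi/(2m))\ge1/m$, both upper bounds follow.

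For the asymptotic statement, let $m$ be large, and apply Lemma 4 with $q=\lceil\ln^2m\rceil$, $\nu=q^2$ and $d=2q^2$. Then $\tau_j\le m^{1/q}\mu=1+o(1)$ for every user.

Fix a group $k$. Define $\mathbf H_j$ as in the proof of Theorem 2, and $\boldsymbol h_j$, $L_j$ and $Q$ as in the proof of Lemma 5. The parameter count is equally valid over the reals. Let $\boldsymbol u$ maximize $|F|$ on the unit sphere, where

$$
F(\boldsymbol u)=Q(\boldsymbol u)^d\prod_{j\in\mathcal G_k}\boldsymbol h_j^T\boldsymbol u.
$$

The degree of $F$ is at most $K=m+d\lceil d\sqrt m\rceil=(1+o(1))m$. By [11, Theorem 1.1], which builds on [18], such a maximizer has angular distance at least $\pi/(2K)$ from the zeros of $F$ on the sphere. Hence $|\boldsymbol h_j^T\boldsymbol u|\ge\sin(\pi/(2K))$.

Let $\psi\le\pi/2$ be the angle between $\boldsymbol u$ and $L_j$. Consider the great circle from a nearest unit vector of $L_j$ to $\boldsymbol u$. On this circle, $F$ is a trigonometric polynomial of degree at most $K$ with a zero of order at least $d$ at the starting point. Bernstein's inequality bounds its $d$th derivative by $K^d|F(\boldsymbol u)|$. Taylor's theorem then gives $1\le(K\psi)^d/d!$, so $\psi\ge d/(eK)$. For $d\ge49$,

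$$
\operatorname{dist}(\boldsymbol u,L_j)=\sin\psi\ge\frac{2d}{\pi eK}\ge\sqrt d\,\sin\frac{\pi}{2K}.
$$

By (10), $\boldsymbol u^T\mathbf H_j\boldsymbol u\ge\sin^2(\pi/(2K))$ for all $j\in\mathcal G_k$. Construct such a vector $\boldsymbol u_k$ for every group, and take $\boldsymbol x_k=\mathbf Z_k\boldsymbol u_k$ in (5). This gives

$$
\frac{v^\star}{u^\star}\le\frac{\max_j\tau_j}{\sin^2(\pi/(2K))}\le\Big(\frac4{\pi^2}+o(1)\Big)m^2,
$$

uniformly over all instances, which matches the lower bound. ■
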